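\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\msign}{msign}

\title{A Short Proof of the Limits of Deterministic Sampling\\ with an Unknown Sparsity Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amini and Marvasti showed that a fixed, non-injective sampling rule can determine the $k$-sparse signals of every orthonormal basis only when $k=1$, and that in this case three nonlinear real samples succeed although linear ones do not. We give a shorter proof. Most of the original argument is spent on recovering the modulus and the phase of one complex coefficient from two different nonlinear samples. We instead record the inner product of the signal with its own sign pattern. This quantity is linear once the pattern is known, so the coefficient follows from a single cancellation. The number of real samples is unchanged, and the argument also gives a reconstruction formula that does not amplify the quantization error of this inner product.
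\end{abstract}

\section{Introduction}

A vector of length $n$ is $k$-\emph{sparse} in an orthonormal basis if it is a combination of at most $k$ of the basis vectors. Compressed sensing recovers such vectors from about $k\log(n/k)$ random linear samples \cite{Donoho}. The sampler does not have to know the basis: for each fixed basis, a Gaussian matrix succeeds with high probability \cite{BDDW}. Deterministic matrices, such as those of \cite{DeVore}, are designed for a basis given in advance.

Amini and Marvasti \cite{AM} asked whether one deterministic rule, possibly nonlinear, can serve all bases at once, the basis being disclosed only for reconstruction. Their answer is Theorem~\ref{main} below, and the only earlier proof we know is theirs. Its main part is a construction for $k=1$ with three samples. The first encodes the signs of the real and imaginary parts of the entries, and this locates the active basis vector. The second, the $\ell_1$ norm, fixes the modulus of the coefficient. The third is a sum of quotients, which is shown by a term-by-term computation to fix the phase.

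In this paper we keep the first sample and remove the analysis of modulus and phase. The positivity that locates the basis vector, used a second time, also shows that a certain linear functional does not vanish on that vector. The value of this functional then determines the coefficient.

The sign sample and its positivity property are due to \cite{AM}. So are the ideas behind the two negative statements and Lemma~\ref{crit}, whose proofs we only condense. Pairing a vector with its signs is a familiar way to make the $\ell_1$ norm linear; Jacques and Feuillen \cite{JF}, following Boufounos, use it with the complex sign $z/|z|$ in phase-only compressed sensing. What we add is that the same pairing, taken with the finite-valued signs of \cite{AM}, replaces both of their remaining samples. No result from these papers is assumed.

\section{Preliminaries}

Let $n\geq2$, let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$, and write $\ip{\bv a}{\bv b}=\bv a^H\bv b$, which is linear in $\bv b$. A \emph{sampling map} is any function $F$ on $\mathbb{K}^n$, and its level sets are the \emph{sampling classes}. A set $\mathcal S\subset\mathbb{K}^n$ is \emph{uniquely $k$-sparse decodable} if no orthonormal basis makes two distinct elements of $\mathcal S$ both $k$-sparse. We call $F$ \emph{$k$-universal} if all of its classes have this property.

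Injective maps are trivially $k$-universal, and for reasons of cardinality some of them consist of a single real sample. They make no use of sparsity. As in \cite{AM}, the maps of interest are those that have many nontrivial classes and whose samples can be quantized.

\begin{theorem}[Amini and Marvasti]\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] No linear map $\mathbb{K}^n\to\mathbb{K}^m$ with $m<n$ is $1$-universal.
\item[(b)] For $k\geq2$, every $k$-universal map is injective.
\item[(c)] There is an explicit non-injective $1$-universal map that consists of three real samples if $\mathbb{K}=\mathbb{C}$, and of two if $\mathbb{K}=\mathbb{R}$. The first sample is an integer that fits in $\lceil 2n\log_2 3\rceil$ bits. Reconstruction is stable under errors in the other samples, and under errors in the input that preserve the signs of its real and imaginary parts.
\end{enumerate}
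\end{theorem}

The precise form of the stability is inequality \eqref{stable}. The linear case can be settled at once.

\begin{proof}[Proof of (a)]
Extend a unit vector $\bv v$ of the kernel to an orthonormal basis. In this basis $\bv v$ and $\bv 0$ are $1$-sparse, and their samples agree.
\end{proof}

\section{Arbitrary Sampling of $k$-sparse Signals}

For $k\geq 2$ nonlinearity does not help, since any two vectors are sparse in a common basis.

\begin{proof}[Proof of (b)]
Suppose $F(\bv a)=F(\bv b)$. An orthonormal basis of $\operatorname{span}\{\bv a,\bv b\}$ has at most two elements; extend it to one of $\mathbb{K}^n$. Both vectors are $2$-sparse in the resulting basis, so $k$-universality gives $\bv a=\bv b$.
\end{proof}

\section{Sampling of $1$-sparse Signals}

We first record the criterion of \cite{AM} for admissible classes. The construction that follows does not depend on it.

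\begin{lemma}\label{crit}
A set $\mathcal S\subset\mathbb{K}^n$ is uniquely $1$-sparse decodable exactly when
\begin{equation}\label{criterion}
0<|\ip{\bv a}{\bv b}|<\|\bv a\|_2\|\bv b\|_2
\qquad\text{for all distinct }\bv a,\bv b\in\mathcal S .
\end{equation}
\end{lemma}

\begin{proof}
By the equality case of the Cauchy--Schwarz inequality, a pair violates \eqref{criterion} exactly when it is linearly dependent or orthogonal. This means that the two vectors are multiples of one unit vector, or of two orthogonal unit vectors. Since orthonormal families extend to orthonormal bases, this is the same as being $1$-sparse in a common orthonormal basis.
\end{proof}

Now define the \emph{sign pattern} of $\bv x$ entrywise, with $\sign 0=0$, by
\[
\sigma(\bv x)=\sign(\Re\bv x)+\mathrm{i}\,\sign(\Im\bv x).
\]
Our sampling functions are
\begin{equation}\label{samples}
\left\{
\begin{aligned}
f_1(\bv x)&=\sum_{j=1}^n 9^{\,j-1}\bigl(\sign(\Re x_j)+3\sign(\Im x_j)\bigr),\\
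g(\bv x)&=\ip{\sigma(\bv x)}{\bv x}.
\end{aligned}
\right.
\end{equation}
The integer $f_1(\bv x)$ has the $2n$ signs as its digits in base $3$, with digit set $\{-1,0,1\}$. The digits can be read off one at a time by reduction modulo $3$. Thus $f_1$ is just a code for $\sigma$, and it takes at most $3^{2n}$ values. The three real samples are $f_1$, $\Re g$ and $\Im g$; over $\mathbb{R}$ the last one vanishes and is dropped.

The proof rests on one observation:
\begin{equation}\label{pos}
\sigma(\bv u)=\sigma(\bv v)\neq\bv 0
\quad\Longrightarrow\quad
\ip{\bv u}{\bv v}\neq0 .
\end{equation}
Indeed, in $\Re\ip{\bv u}{\bv v}=\sum_j(\Re u_j\,\Re v_j+\Im u_j\,\Im v_j)$ every product is nonnegative and at least one is positive.

\begin{proof}[Proof that $(f_1,g)$ is $1$-universal]
Let $\bv a$ and $\bv b$ be $1$-sparse in the same orthonormal basis and have the same samples. Let $\bv p$ be their common sign pattern. If $\bv p=\bv 0$, both vanish. Otherwise \eqref{pos} applies to any two of $\bv a,\bv b,\bv p$, because $\sigma(\bv p)=\bv p$. Since $\ip{\bv a}{\bv b}\neq0$, the two signals are nonzero multiples of the same basis vector, so $\bv b=c\,\bv a$ for some scalar $c$. Since $\ip{\bv p}{\bv a}\neq0$, the identity
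\[
\ip{\bv p}{\bv a}=g(\bv a)=g(\bv b)=c\,\ip{\bv p}{\bv a}
\]
gives $c=1$.
\end{proof}

The map is far from injective. Almost every $\bv x$ has a neighbourhood in $\mathbb{K}^n$ on which $\sigma$ is constant. The class of such an $\bv x$ contains $\bv x+\bv h$ for all small $\bv h$ in the $(n-1)$-dimensional space $\sigma(\bv x)^\perp$.

It remains to consider quantization. The zero signal is recognized from $f_1=0$. So let $\bv x=\alpha\bpsi\neq\bv0$, where $\bpsi$ belongs to the disclosed basis, and put $\bv p=\sigma(\bv x)$. By \eqref{pos}, no other basis vector has a multiple with pattern $\bv p$. Hence $f_1$ alone identifies $\bpsi$. Moreover $|\ip{\bv p}{\bpsi}|\geq1$, because
\[
|\alpha|\,|\ip{\bv p}{\bpsi}|\geq\Re\ip{\bv p}{\bv x}
=\|\Re\bv x\|_1+\|\Im\bv x\|_1\geq\|\bv x\|_2=|\alpha| .
\]
Suppose that the sampler receives a vector $\bv x'$ with pattern $\bv p$, not necessarily sparse, and stores an approximation $y$ of $g(\bv x')$. Reconstruct the signal as $\hat{\bv x}=y\,\bpsi/\ip{\bv p}{\bpsi}$. As $\|\bv p\|_2\leq\sqrt{2n}$, we obtain
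\begin{equation}\label{stable}
\|\hat{\bv x}-\bv x\|_2
=\frac{|y-\ip{\bv p}{\bv x}|}{|\ip{\bv p}{\bpsi}|}
\leq|y-g(\bv x')|+\sqrt{2n}\,\|\bv x'-\bv x\|_2 ,
\end{equation}
with constants that do not depend on the basis. This completes the proof of (c), and of Theorem~\ref{main}.

Computing $g$ takes only additions and subtractions. If the real and imaginary parts of the entries are integers of modulus below $2^l$, then $\Re g$ and $\Im g$ are integers of modulus below $2^{l+1}n$, so they can be stored exactly. Over $\mathbb{R}$ we have $g(\bv x)=\|\bv x\|_1$, and \eqref{samples} is the pair of samples proposed in \cite{AM} for real signals.

Although the theorem no longer needs them, the particular complex samples of \cite{AM} can also be checked without the original computation. They are $f_1$ together with
\[
f_2(\bv x)=\|\bv x\|_1,\qquad
f_3(\bv x)=\sum_{x_j\neq0}\frac{\msign(\Re x_j)\,\Im x_j}{|\Re x_j|+|\Im x_j|},
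\]
where $\msign t$ is $1$ for $t\geq0$ and $-1$ for $t<0$. Let $\bv a$ and $\bv b$ be $1$-sparse in a common orthonormal basis and agree in these samples. As above, $f_1$ shows that either both vanish or $\bv b=c\,\bv a\neq\bv 0$. In the second case, suppose that $\theta=\arg c\in(-\pi,\pi]$ is nonzero. Each nonzero $a_j$ is turned through $\theta$ and keeps its signs, so it cannot lie on an axis. Hence $a_j$ and $b_j$ lie in one open quadrant, and $\arg b_j-\arg a_j=\theta$. On an open quadrant the summand of $f_3$ equals $t/(1+|t|)$ with $t=\tan(\arg x_j)$, which is strictly increasing in $\arg x_j$. Every term of $f_3(\bv b)-f_3(\bv a)$ therefore has the sign of $\theta$, a contradiction. Thus $c>0$, and $f_2$ gives $c=1$.

\section{Conclusions}

We have reproved the results of Amini and Marvasti over both fields: the failure of linear sampling, the failure of all non-injective sampling for $k\geq2$, the criterion for $k=1$, and the existence of a quantizable scheme with three real samples (two for real signals). The correctness of the scheme reduces to two uses of the fact that nonzero vectors with equal signs are not orthogonal. The first use selects the basis vector, and the second allows its coefficient to be found by one division. The same division gives the explicit error bound \eqref{stable}, which takes the place of the continuity discussion in \cite{AM}.

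\begin{thebibliography}{9}

\bibitem{AM}
A.~Amini and F.~Marvasti.
Limits of deterministic compressed sensing considering arbitrary orthonormal basis for sparsity.
arXiv:0901.3408, 2009.

\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
A simple proof of the restricted isometry property for random matrices.
\emph{Constr. Approx.}, 28(3):253--263, 2008.

\bibitem{DeVore}
R.~A. DeVore.
Deterministic constructions of compressed sensing matrices.
\emph{J. Complexity}, 23:918--925, 2007.

\bibitem{Donoho}
D.~Donoho.
Compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 52(4):1289--1306, 2006.

\bibitem{JF}
L.~Jacques and T.~Feuillen.
The importance of phase in complex compressive sensing.
arXiv:2001.02529, 2020.

\end{thebibliography}

\end{document}
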